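# Stability of MMD fits on a Gaussian dictionary: the sharp exponential growth in the number of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting mixture weights by maximum mean discrepancy (MMD) comes with an error bound that is free of the number $K$ of components, but this bound is itself measured in MMD. Motivated by the shared-dictionary estimator of Álvarez-López and Matabuena, we determine what remains of it at the level of densities. Fix the dimension, a Gaussian kernel of bandwidth $\sigma$ and a scale $\tau$, and let $\rho=1+\sigma^2/\tau^2$. For $N$ i.i.d. observations, consider bounds $C_K/N$ on the mean squared $L^2$ distance between the fitted density and its population counterpart, valid for all dictionaries, data laws and ridge penalties. Up to powers of $K$, the best $C_K$ is $\rho^K$ when all covariances equal $\tau^2\mathsf{Id}$, and $\rho^{2K}$ when they are only bounded below by $\tau^2\mathsf{Id}$. The lower bounds are attained as $N\to\infty$ in well-specified models, where no deterministic choice of penalty avoids the loss. The upper bounds follow from an exact inequality on the line: for signed measures with at most $n$ sign changes, the best constant comparing Gaussian MMDs at two bandwidths equals the corresponding constant for polynomials of degree $n$.

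## 1 Introduction

Minimum-distance estimation is a classical alternative to maximum likelihood, and MMD is a convenient distance for this purpose (Briol et al., 2019; Chérief-Abdellatif and Alquier, 2022). With Gaussian components and a Gaussian kernel, fitting mixture weights becomes a quadratic program. Álvarez-López and Matabuena (2026) use this program to follow glucose distributions over time on a shared dictionary, and López-Montero et al. (2026) extend the approach to Hilbert spaces.

The objects reported in such analyses are densities and distribution functions. The finite-sample stability theorem of Álvarez-López and Matabuena controls them through a ridge penalty $\lambda$, with a constant that diverges as $\lambda\to0$. Yet the penalty must generally vanish for the fit to be consistent. The same theorem gives a second bound, in MMD, that involves neither $\lambda$ nor the dictionary.

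In this paper, we ask how far the second bound can be transferred to densities. A transfer is possible without any separation between components. Its cost is exponential in the number of components, and we find the base exactly.

### Problem formulation

Fix $d\ge1$ and $\sigma,\tau>0$. A dictionary is a list of distinct Gaussian densities $\mathcal N(\cdot\mid m_s,\Sigma_s)$ on $\mathbb R^d$. We consider two classes, each with at most $K$ components and arbitrary means:

$$
\mathcal D_K^1:\ \Sigma_s=\tau^2\mathsf{Id}\ \text{ for all }s,
\qquad\qquad
\mathcal D_K^2:\ \Sigma_s\succeq\tau^2\mathsf{Id}\ \text{ for all }s.
$$

For a finite signed measure $u$, write

$$
\|u\|_\sigma^2=\iint e^{-|x-y|^2/(2\sigma^2)}\,du(x)\,du(y),
$$

so that $\operatorname{MMD}(\mu,\mu')=\|\mu-\mu'\|_\sigma$. Let $f_\alpha=\sum_s\alpha_s\mathcal N(\cdot\mid m_s,\Sigma_s)$, and let $\mu_N$ be the empirical measure of $N$ i.i.d. draws from a law $\mu$. For $\lambda\ge0$, the estimator and its population counterpart are the minimizers over the probability simplex

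$$
\widehat\alpha=\operatorname*{argmin}_\alpha\big\{\|f_\alpha-\mu_N\|_\sigma^2+\lambda|\alpha|^2\big\},
\qquad
\alpha^\star=\operatorname*{argmin}_\alpha\big\{\|f_\alpha-\mu\|_\sigma^2+\lambda|\alpha|^2\big\}.
$$

The proof of the stability theorem of Álvarez-López and Matabuena (2026, Appendix A) shows that, for every $\lambda\ge0$,

$$
\|f_{\widehat\alpha}-f_{\alpha^\star}\|_\sigma\le\|\mu_N-\mu\|_\sigma,
\qquad
\mathbb E\|\mu_N-\mu\|_\sigma^2\le\frac1N. \tag{1}
$$

It also shows that $\|\mu_N-\mu\|_\sigma\le(1+\sqrt{2\log(1/\delta)})/\sqrt N$ with probability at least $1-\delta$.

Our target is the best constant in the density version of (1),

$$
C_K^{(j)}=\sup\ N\,\mathbb E\|f_{\widehat\alpha}-f_{\alpha^\star}\|_{L^2}^2,\qquad j\in\{1,2\}.
$$

The supremum runs over $N$, $\lambda$, $\mu$ and all dictionaries in $\mathcal D_K^j$. Throughout,

$$
r=1+\frac{\sigma^2}{2\tau^2},\qquad \rho=2r-1=1+\frac{\sigma^2}{\tau^2},
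$$

and, unless stated otherwise, $c,C>0$ depend only on $d,\sigma,\tau$.

### Comparison inequalities for Gaussian mixtures

Several results compare weak and strong distances between Gaussian location mixtures with bounded means. Doss et al. (2023) relate the Hellinger distance to moment differences, with constants depending on the number of components. Gerber et al. (2023) show that the energy distance controls total variation up to a logarithm. Jung and Gao (2026) find the sharp relation between the total variation and Hellinger distances. For MMD estimators, Briol et al. (2019) study how efficiency depends on the bandwidth in Gaussian location and scale models.

The closest results for our question come from approximation theory. Erdélyi (2006) proved that $\|f'\|_{L^2}\le C\sqrt K\|f\|_{L^2}$ for every combination of $K$ translates of $e^{-x^2}$. Integrating this inequality along the heat flow compares $L^2$ with MMD for common variances, with a factor $r^{CK}$. The Turán–Nazarov inequality (Nazarov, 1993) and the Gaussian leverage bounds of Erdélyi, Musco and Musco (2020) are related tools for exponential sums. None of these identifies the exponential base. The general idea that a function with few sign changes must retain low frequencies appears, for example, in Steinerberger (2020). To our knowledge, the optimal constants below are new.

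### Contributions

1. We prove an exact bandwidth comparison on the line. If $u$ has at most $n$ sign changes and $\sigma_1<\sigma_2$, then
$$
\|u\|_{\sigma_1}^2\le\Lambda_n(\sigma_2^2/\sigma_1^2)\,\|u\|_{\sigma_2}^2 .
$$
Here $\Lambda_n$ is the squared norm of an explicit triangular matrix, and it is optimal for every $n$ (Theorem 2). The same theorem gives the best constant in Erdélyi's inequality above (Remark 3).

2. We bound the squared $L^2$ norm by the squared MMD on the span of any dictionary in $\mathcal D_K^j$, with a constant at most $CK^d\rho^{jK}$. For $d=1$, we find the best constant exactly (Theorem 4).

3. We show that the estimator suffers this loss. For all large $K$,
$$
cK^{-1}\rho^{jK}\le C_K^{(j)}\le CK^{d}\rho^{jK},
$$
and $K^d$ improves to $K^{-1/2}$ when $d=1$. The lower bound is attained as $N\to\infty$ in a well-specified model. In that model it bounds the error to the true density for every deterministic sequence of penalties (Theorem 5).

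4. For $\mathcal D_K^1$, the same base $\rho$ governs the squared $L^1$ error and the squared uniform error of the distribution function. For $\mathcal D_K^2$, we prove the lower bound with base $\rho^2$ in these two metrics (Corollary 6).

Formal statements and proofs are in Appendix A.

## 2 Methodology

We write both norms as Gaussian averages of one Fourier transform, and then reduce their comparison to a question about polynomials.

### 2.1 Methodological background

#### 2.1.1 MMD and $L^2$ as Gaussian averages

Let $\xi$ be a standard Gaussian vector and $\widehat u(\omega)=\int e^{i\omega\cdot x}du(x)$. Then $\|u\|_\sigma^2=\mathbb E|\widehat u(\xi/\sigma)|^2$.

Every real combination $f=\sum_sc_s\mathcal N(\cdot\mid m_s,\Sigma_s)$ from one of our dictionaries factors as

$$
f=u*\mathcal N(0,\tau^2\mathsf{Id}),\qquad u=\sum_sc_s\,\mathcal N(m_s,\Sigma_s-\tau^2\mathsf{Id}).
$$

The Gaussians in $u$ may be degenerate, and they are point masses when $j=1$. Set $\ell^2=\sigma^2+2\tau^2$ and $p(\omega)=\widehat u(\omega/\ell)$, and define

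$$
\|p\|^2=\mathbb E|p(\xi)|^2,\qquad \|p\|_*^2=\mathbb E|p(\sqrt r\,\xi)|^2 .
$$

Plancherel's theorem gives

$$
\|f\|_\sigma^2=(\sigma/\ell)^d\|p\|^2,\qquad
\|f\|_{L^2}^2=(4\pi\tau^2)^{-d/2}\|p\|_*^2. \tag{2}
$$

#### 2.1.2 Hermite polynomials and coalescing components

Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, so that $\sum_kz^kh_k(x)/\sqrt{k!}=e^{zx-z^2/2}$. For scalar $\xi$, this generating function yields

$$
\mathbb E\,h_k(\xi+t)^2=\sum_{l=0}^k\binom kl\frac{t^{2l}}{l!} \tag{3}
$$

and

$$
h_k(\sqrt r\,x)=\sum_{0\le l\le k/2}A_{k-2l,k}\,h_{k-2l}(x),\qquad
A_{k-2l,k}=\frac{r^{k/2-l}(r-1)^l}{2^l\,l!}\sqrt{\frac{k!}{(k-2l)!}}. \tag{4}
$$

Let all other entries of $A$ be zero. The polynomial comparison constant is

$$
\Lambda_n=\Lambda_n(r)=\max_{0\ne p,\ \deg p\le n}\frac{\|p\|_*^2}{\|p\|^2}
=\big\|(A_{lk})_{0\le l,k\le n}\big\|_{\mathrm{op}}^2 .
$$

For example, $\Lambda_0=1$ and $\Lambda_1=r$.

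Polynomials arise when components coalesce. For $j\in\{1,2\}$,

$$
\varepsilon^{-l}\big(e^{\varepsilon(i\omega)^j}-1\big)^l\longrightarrow(i\omega)^{jl}
\qquad(\varepsilon\downarrow0). \tag{5}
$$

The left side is bounded in modulus by $|\omega|^{jl}$, so the convergence holds in both $\|\cdot\|$ and $\|\cdot\|_*$. It is the transform of a combination of $l+1$ point masses when $j=1$, and of $l+1$ concentric Gaussians when $j=2$. Hence $K$ components produce, in the limit, every real polynomial of degree at most $K-1$ in $(i\omega)^j$.

#### 2.1.3 Sign changes and total positivity

A finite signed measure on $\mathbb R$ has *at most $n$ sign changes* if $\mathbb R$ can be partitioned into at most $n+1$ intervals, on each of which the measure is nonnegative or nonpositive. A measure with $K$ atoms has at most $K-1$ sign changes. We use two published facts.

**Zeros of Gaussian sums** (Kalai, Moitra and Valiant, 2010). A nontrivial real combination of $K$ univariate Gaussian densities with distinct variances has at most $2(K-1)$ real zeros.

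**Wronskian criterion** (Pólya, 1922; Karlin and Studden, 1966, Chapter XI). Let $g_0,\dots,g_n$ be smooth real functions on $\mathbb R$. Suppose that the Wronskian of $g_0,\dots,g_k$ is everywhere positive for each $k\le n$. Then $\det(g_b(x_a))_{a,b=0}^k>0$ whenever $k\le n$ and $x_0<\dots<x_k$.

### 2.2 Proposed approach

To prove $\|\widehat u\|_*^2\le\Lambda\|\widehat u\|^2$ for measures with $n+1$ atoms, we must show that the kernel

$$
\Lambda e^{-(x-y)^2/2}-e^{-r(x-y)^2/2}
$$

is positive semidefinite on any $n+1$ points. For $\Lambda>\Lambda_n$, we prove the stronger statement that all its minors of order at most $n+1$ are positive, including the nonprincipal ones.

**Why total positivity?** The stronger statement can be checked on Wronskians (Karlin, 1968, Chapter 2), and these depend on the single variable $x-y$. At $x=y$, their positivity is exactly the polynomial inequality. A contour shift then shows that they cannot vanish elsewhere. No optimization over the locations of the components is needed.

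## 3 Case study: a cluster and one distant component

Choose units with $\ell=1$, and let $e_1$ be the first coordinate vector. Given $k\ge1$ and a small $\varepsilon>0$, take the cluster

$$
\mathcal N(s\varepsilon e_1,\tau^2\mathsf{Id})\quad(j=1),
\qquad
\mathcal N(0,\tau^2\mathsf{Id}+2s\varepsilon\,e_1e_1^\top)\quad(j=2),
\qquad s=0,\dots,k. \tag{6}
$$

Add one component $\mathcal N(De_1,\tau^2\mathsf{Id})$. The true mixture gives this component weight $1/2$ and divides the rest equally over the cluster.

By (5), the cluster lets the fit move in a direction close to the Hermite polynomial of degree $jk$. This direction is exponentially larger in $L^2$ than in MMD. The distant component supplies the sampling noise that excites it. When $D$ is slightly larger than $\sqrt{jk}$, the noise in that direction is only polynomially small.

The resulting loss comes from the fitting criterion. In the same model, standard likelihood asymptotics show that $N\int(f_{\mathrm{MLE}}-f_\alpha)^2/f_\alpha$ has a chi-squared limit with at most $K-1$ degrees of freedom. The limit law of $N\|f_{\mathrm{MLE}}-f_\alpha\|_{L^2}^2$ therefore has mean at most $(2\pi\tau^2)^{-d/2}(K-1)$.

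For a sense of scale, let $d=2$ and let $\sigma$ be the median distance between two draws from a single component of covariance $\tau^2\mathsf{Id}$. Then $\sigma^2=4\tau^2\log2$, so $\rho\approx3.8$ and $\rho^2\approx14.2$. By contrast, the choice $\sigma=\tau/\sqrt K$ makes the explicit upper bound of Theorem 5 polynomial in $K$.

## 4 Conclusion

The penalty-free MMD bound for a fixed Gaussian dictionary extends to the squared $L^2$ error of the density. For fixed $d,\sigma,\tau$, the best constant grows with base $1+\sigma^2/\tau^2$ under the common covariance $\tau^2\mathsf{Id}$. It grows with the square of this base when $\tau^2\mathsf{Id}$ is only a lower bound on the covariances.

The lower bound is a worst-case, large-sample statement, and its dictionary contains nearly coincident components. It makes no claim about any particular clinical fit. Like the stability theorem that motivated it, our analysis treats i.i.d. data and a dictionary and bandwidth fixed in advance.

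The power of $K$ in $C_K^{(j)}$ remains open; for $d=1$ it lies between $-1$ and $-1/2$. We also do not know whether the univariate constant $\Lambda_{K-1}$ is valid for $\mathcal D_K^1$ in every dimension.

## Appendix A. Statistical theory and proofs

We first estimate the polynomial constant. We then prove the comparison inequalities, and finally turn to the estimator. Put $\beta_l=\binom{2l}l4^{-l}$. This sequence is decreasing and satisfies $\frac12(l+1)^{-1/2}\le\beta_l\le(l+1)^{-1/2}$.

**Proposition 1 (The polynomial constant).** *For every $n\ge0$,*

$$
\frac{\rho^n}{2\sqrt{n+1}}\le\|h_n\|_*^2\le\Lambda_n\le C\frac{\rho^n}{\sqrt{n+1}} .
$$

*The maximum defining $\Lambda_n$ is attained by a real polynomial with the parity of $n$.*

*Proof of Proposition 1.* The variable $\sqrt r\,\xi$ has the law of $\xi+\zeta$, where $\zeta\sim\mathcal N(0,r-1)$ is independent of $\xi$. Since $\mathbb E\zeta^{2l}/l!=(\rho-1)^l\beta_l$, identity (3) gives

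$$
\|h_k\|_*^2=\sum_{l=0}^k\binom kl(\rho-1)^l\beta_l=\rho^k\,\mathbb E\beta_J,
\qquad J\sim\operatorname{Bin}(k,1-1/\rho).
$$

We have $\mathbb E\beta_J\ge\beta_k$, and

$$
\mathbb E\beta_J\le\Big(\mathbb E\frac1{J+1}\Big)^{1/2}\le\big((k+1)(1-1/\rho)\big)^{-1/2}.
$$

The largest eigenvalue of a positive semidefinite form is at most its trace. Thus $\|h_n\|_*^2\le\Lambda_n\le\sum_{k\le n}\|h_k\|_*^2$, and the bounds follow.

The matrix in (4) splits into an even and an odd block, both with nonnegative entries. Raising both indices by one maps the block with the parity of $n-1$ into the block with the parity of $n$, and does not decrease any entry. The latter block therefore attains the norm. ∎

**Theorem 2 (Extremality of polynomials).** *Let $\xi\sim\mathcal N(0,1)$. Let $\Phi$ be an even entire function, real on $\mathbb R$, satisfying:*

1. *$\operatorname{Re}\Phi(x+iy)\le\Phi(x)$ for all real $x,y$;*
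2. *for some $\theta<1/2$, the function $e^{-\theta x^2}\Phi(x+iy)$ is bounded on every horizontal strip.*

*Let $L_n(\Phi)$ be the maximum of $\mathbb E[\Phi(\xi)|p(\xi)|^2]/\mathbb E|p(\xi)|^2$ over nonzero complex polynomials of degree at most $n$. Then every finite signed measure $u$ on $\mathbb R$ with at most $n$ sign changes satisfies*

$$
\mathbb E\big[\Phi(\xi)|\widehat u(\xi)|^2\big]\le L_n(\Phi)\,\mathbb E|\widehat u(\xi)|^2. \tag{7}
$$

*In particular, for $0<\sigma_1<\sigma_2$,*

$$
\|u\|_{\sigma_1}^2\le\Lambda_n(\sigma_2^2/\sigma_1^2)\,\|u\|_{\sigma_2}^2. \tag{8}
$$

*The constant in (8) cannot be lowered, even for measures with $n+1$ atoms.*

**Remark 3.** Take $\Phi(z)=z^2$, and let $x_k$ be the largest zero of $h_k$. Gauss quadrature with $n+2$ nodes gives $L_n(\Phi)\le x_{n+2}^2$, with equality at $p(x)=h_{n+2}(x)/(x^2-x_{n+2}^2)$. Hence every real combination $f(x)=\sum_{s=1}^Kc_se^{-(x-m_s)^2}$ satisfies

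$$
\|f'\|_{L^2}\le x_{K+1}\|f\|_{L^2}.
$$

By (5), this constant is optimal for every $K$.

*Proof of Theorem 2.* Fix $\Lambda>L_n(\Phi)$ and define

$$
\kappa(z)=\mathbb E\big[(\Lambda-\Phi(\xi))e^{i\xi z}\big],\qquad z\in\mathbb R .
$$

This function is real, even, bounded and smooth. It suffices to prove that $\iint\kappa(x-y)\,du(x)\,du(y)\ge0$, since (7) then follows as $\Lambda\downarrow L_n(\Phi)$.

*Step 1: the Wronskians are positive.* For $k\le n$, define the real continuous function $W_k$ by

$$
W_k(x-y)=\det\big(\partial_x^a\partial_y^b\,\kappa(x-y)\big)_{a,b=0}^k .
$$

Differentiation produces factors $i^a(-i)^b$, which cancel in the determinant. Thus

$$
W_k(z)=\det\Big(\mathbb E\big[\xi^{a+b}(\Lambda-\Phi(\xi))e^{i\xi z}\big]\Big)_{a,b=0}^k .
$$

By assumption 2, we may shift the contour in each entry, which turns it into

$$
e^{-z^2/2}\,\mathbb E\big[(\xi+iz)^{a+b}(\Lambda-\Phi(\xi+iz))\big].
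$$

The change of basis from $(\xi+iz)^a$ to $\xi^a$ is triangular with unit diagonal. Therefore

$$
W_k(z)=e^{-(k+1)z^2/2}\det M(z),\qquad
M(z)_{ab}=\mathbb E\big[\xi^{a+b}(\Lambda-\Phi(\xi+iz))\big].
$$

Let $v\in\mathbb C^{k+1}$ be nonzero, and put $p(x)=\sum_av_ax^a$. Assumption 1 and the choice of $\Lambda$ give

$$
\operatorname{Re}\big(v^*M(z)v\big)
=\mathbb E\big[|p(\xi)|^2(\Lambda-\operatorname{Re}\Phi(\xi+iz))\big]
\ge\mathbb E\big[|p(\xi)|^2(\Lambda-\Phi(\xi))\big]>0 .
$$

So $M(z)$ is invertible for every real $z$, and $M(0)$ is positive definite. Hence $W_k$ never vanishes and $W_k(0)>0$. It follows that $W_k>0$ on $\mathbb R$.

*Step 2: the minors are positive.* Fix $y$ and apply the Wronskian criterion to $g_b(x)=\partial_y^b\kappa(x-y)$. For $x_0<\dots<x_n$, this gives

$$
\det\big(\partial_y^b\kappa(x_a-y)\big)_{a,b=0}^k>0\qquad(k\le n,\ y\in\mathbb R).
$$

These determinants are the Wronskians of the functions $y\mapsto\kappa(x_a-y)$. A second application of the criterion yields

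$$
\det\big(\kappa(x_a-y_b)\big)_{a,b=0}^k>0
\quad\text{whenever } k\le n,\ \ x_0<\dots<x_k,\ \ y_0<\dots<y_k. \tag{9}
$$

*Step 3: measures with few sign changes.* Assume $u\ne0$, and write $u=\sum_{a=0}^{n'}\pm u_a$ with $n'\le n$. Here the $u_a$ are nonzero nonnegative measures carried by disjoint intervals, listed from left to right. Let

$$
B_{ab}=\iint\kappa(x-y)\,du_a(x)\,du_b(y).
$$

By multilinearity, the leading minor of $B$ of order $k+1$ is the integral of the determinant in (9) against $\prod_{a\le k}du_a(x_a)\prod_{b\le k}du_b(y_b)$. It is therefore positive. By Sylvester's criterion, the symmetric matrix $B$ is positive definite. Evaluating its quadratic form at the vector of signs gives $\iint\kappa(x-y)\,du(x)\,du(y)>0$, which proves (7).

*Step 4: two bandwidths.* Rescale so that $\sigma_2=1$, and in this step put $r=\sigma_1^{-2}$. The function $\Phi(z)=r^{-1/2}e^{(1-1/r)z^2/2}$ satisfies both assumptions, and $\mathbb E[\Phi(\xi)|p(\xi)|^2]=\mathbb E|p(\sqrt r\,\xi)|^2$. This gives (8).

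If $p$ is the extremal polynomial of Proposition 1, then $i^np(\omega)$ is a real polynomial in $i\omega$. By (5), it is a limit in both norms of transforms of measures with $n+1$ atoms. The constant is therefore optimal. ∎

**Theorem 4 (From MMD to densities).** *Let $j\in\{1,2\}$, $n=j(K-1)$ and $c_0=(r/(2\pi\sigma^2))^{d/2}$. Every real linear combination $f$ of the components of a dictionary in $\mathcal D_K^j$ satisfies*

$$
\|f\|_{L^2}^2\le c_0(n+1)^d\rho^n\,\|f\|_\sigma^2 .
$$

*For $d=1$, the best constant in this inequality is exactly $c_0\Lambda_n$.*

The theorem requires no bound on the means, no separation between components, and no upper bound on the covariances.

*Proof of Theorem 4.* By (2), we have $\|f\|_{L^2}^2/\|f\|_\sigma^2=c_0\|p\|_*^2/\|p\|^2$. After rescaling, $p=\widehat u$, where $u$ is a combination of at most $K$ point masses if $j=1$, or of at most $K$ possibly degenerate Gaussians if $j=2$.

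*Dimension one.* Inequality (7) holds for every such $u$. For $j=1$, this is immediate. For $j=2$, perturb the variances to be positive and distinct, apply the bound on zeros of Gaussian sums, and pass to the limit by dominated convergence. In particular, $\|p\|_*^2\le\Lambda_n\|p\|^2$.

Optimality for $j=1$ is part of Theorem 2. For $j=2$, the degree $n$ is even, so Proposition 1 provides a real even extremal polynomial. By (5), it is a limit of transforms of combinations of $K$ concentric Gaussians.

*Arbitrary dimension.* We first claim that, for every $\zeta\in\mathbb R^d$,

$$
\mathbb E|\widehat u(\xi+\zeta)|^2\le S(|\zeta|)\,\mathbb E|\widehat u(\xi)|^2,
\qquad
S(t)=\sum_{k=0}^n\sum_{l=0}^k\binom kl\frac{t^{2l}}{l!}. \tag{10}
$$

Both classes are invariant under rotations, so we may take $\zeta=te_1$. Since $|\widehat u|$ is even, the left side of (10) equals $\mathbb E[\Phi_t(\xi_1)|\widehat u(\xi)|^2]$, where $\Phi_t(z)=e^{-t^2/2}\cosh(tz)$. This function satisfies the assumptions of Theorem 2. Bounding the largest eigenvalue by the trace and using (3), we obtain $L_n(\Phi_t)\le S(t)$.

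Write $x=(x_1,x')$. For $w\in\mathbb R^{d-1}$, let $u_w$ be the first marginal of $e^{-|x'-w|^2}u(dx)$. This is a real combination of at most $K$ univariate Gaussians, and they are point masses when $j=1$. The identity

$$
e^{-|x'-y'|^2/2}=(2/\pi)^{(d-1)/2}\int e^{-|x'-w|^2}e^{-|y'-w|^2}\,dw
$$

gives, for both $\Phi=\Phi_t$ and $\Phi=1$,

$$
\mathbb E\big[\Phi(\xi_1)|\widehat u(\xi)|^2\big]
=(2/\pi)^{(d-1)/2}\int\mathbb E\big[\Phi(\xi_1)|\widehat{u_w}(\xi_1)|^2\big]\,dw .
$$

Applying (7) to each $u_w$ proves (10).

Now let $\zeta\sim\mathcal N(0,(r-1)\mathsf{Id})$ be independent of $\xi$, so that $\xi+\zeta$ has the law of $\sqrt r\,\xi$. For $l\le n$,

$$
\frac{\mathbb E|\zeta|^{2l}}{l!}=(\rho-1)^l\binom{l+d/2-1}{l}
\le(\rho-1)^l\binom{l+d-1}{l}\le(\rho-1)^l(n+1)^{d-1}.
$$

Averaging (10) over $\zeta$ yields

$$
\|p\|_*^2\le(n+1)^{d-1}\sum_{k=0}^n\rho^k\,\|p\|^2\le(n+1)^d\rho^n\|p\|^2 .\qquad∎
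$$

A large ratio of norms does not by itself make the estimator inaccurate, since the sampling noise could avoid the extremal direction. The next result shows that the dictionaries of Section 3 realize the loss.

**Theorem 5 (Sharp growth of the stability constant).** *Let $j\in\{1,2\}$ and $n=j(K-1)$. Assume that the observations are i.i.d., and that the dictionary and bandwidth are fixed independently of them.*

1. *For every dictionary in $\mathcal D_K^j$, every law $\mu$, every $\lambda\ge0$ and every $N$,*
$$
\mathbb E\|f_{\widehat\alpha}-f_{\alpha^\star}\|_{L^2}^2\le\frac{c_0(n+1)^d\rho^n}{N}.
$$
*With probability at least $1-\delta$, the squared error is at most $(1+\sqrt{2\log(1/\delta)})^2$ times the right side. For $d=1$, the factor $(n+1)^d\rho^n$ may be replaced by $\Lambda_n$.*

2. *For every $K\ge K_0(d,\sigma,\tau)$, there are a dictionary in $\mathcal D_K^j$ and positive weights $\alpha$ with the following property. If the data have density $f_\alpha$, then for every deterministic sequence of penalties $\lambda_N\ge0$,*
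$$
\liminf_{N\to\infty}N\,\mathbb E\|f_{\widehat\alpha}-f_\alpha\|_{L^2}^2\ge c\,\frac{\rho^n}{K}.
$$

In part 2, the choice $\lambda_N=0$ gives $\alpha^\star=\alpha$. The two parts therefore imply the bounds on $C_K^{(j)}$ stated in the introduction.

*Proof of Theorem 5.* Part 1 follows from Theorem 4, combined with (1) and the tail bound stated after it.

For part 2, choose units with $\ell=1$. We work in the real Hilbert space of functions with $p(-\omega)=\overline{p(\omega)}$ and $\|p\|<\infty$, with inner product $\langle p,q\rangle=\mathbb E[p(\xi)\overline{q(\xi)}]$. Let $p_\alpha$ represent $f_\alpha$ as in (2), and represent an observation $X$ by

$$
Y(\omega)=e^{i\omega\cdot X+\tau^2|\omega|^2/2},\qquad\|Y\|=\sigma^{-d/2}.
$$

If $\overline Y$ is the sample average, then $\|f_\alpha-\mu_N\|_\sigma^2=\sigma^d\|p_\alpha-\overline Y\|^2$. Moreover, $\mathbb EY=p_\alpha$ when $X\sim f_\alpha$. For a finite-dimensional subspace $V$ with orthogonal projection $P_V$, define

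$$
\mathcal V(V,\mu)=\mathbb E_{X\sim\mu}\|P_V(Y-\mathbb EY)\|_*^2 .
$$

*Step 1: reduction to a projection.* Fix a dictionary and positive, nonuniform weights $\alpha$. Let $V$ be spanned by the differences of the functions that represent its components. We claim that

$$
\liminf_{N\to\infty}N\,\mathbb E\|p_{\widehat\alpha}-p_\alpha\|_*^2\ge\mathcal V(V,f_\alpha). \tag{11}
$$

Pass to a subsequence that realizes the lower limit and along which $\lambda_N\to\lambda_\infty\in[0,\infty]$. Distinct Gaussian densities are linearly independent, so the objective is strictly convex. Hence $\widehat\alpha$ converges in probability to the population minimizer for $\lambda_\infty$, understood as the uniform vector if $\lambda_\infty=\infty$.

Suppose that $\lambda_\infty>0$. At $\alpha$, the population MMD term has zero gradient, while the penalty has nonzero gradient along the simplex. So the limit of $\widehat\alpha$ differs from $\alpha$, and the left side of (11) is infinite.

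Suppose instead that $\lambda_\infty=0$. Then $\alpha^\star$ is eventually in the relative interior of the simplex, and so is $\widehat\alpha$ with probability tending to one. On this event, subtracting their first-order equations gives

$$
p_{\widehat\alpha}-p_{\alpha^\star}=T_N P_V(\overline Y-\mathbb EY),
$$

where the $T_N$ are deterministic operators on $V$ that tend to the identity. Thus $\sqrt N(p_{\widehat\alpha}-p_{\alpha^\star})$ converges in law to a centered Gaussian vector $Z$ with $\mathbb E\|Z\|_*^2=\mathcal V(V,f_\alpha)$.

Along a further subsequence, the deterministic shift $\sqrt N(p_{\alpha^\star}-p_\alpha)$ either diverges in norm or converges to some $b$. In the first case, the left side of (11) is infinite. In the second, Fatou's lemma bounds it below by $\mathbb E\|Z+b\|_*^2\ge\mathbb E\|Z\|_*^2$. This proves (11).

*Step 2: the coalescing limit.* Take the dictionary and weights of Section 3, and put $g(\omega)=e^{iD\omega_1}$. By (5), as $\varepsilon\downarrow0$ a basis of $V$ converges in both norms to a basis of

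$$
V_k=\operatorname{span}_{\mathbb R}\big\{(i\omega_1)^{j},(i\omega_1)^{2j},\dots,(i\omega_1)^{kj},\ g-1\big\}.
$$

For every $k$, the data law converges in total variation to

$$
\mu_0=\tfrac12\mathcal N(0,\tau^2\mathsf{Id})+\tfrac12\mathcal N(De_1,\tau^2\mathsf{Id}).
$$

Since $\|Y\|$ is constant, $\mathcal V(V,f_\alpha)\to\mathcal V(V_k,\mu_0)$.

From now on, let $k=K-2$ and $\nu=jk=n-j$. By (2) and (11), it suffices to find $D$ such that

$$
\max\{\mathcal V(V_k,\mu_0),\mathcal V(V_{k-1},\mu_0)\}\ge c\rho^\nu/\nu, \tag{12}
$$

and then to fix a sufficiently small $\varepsilon$. Both corresponding dictionaries have at most $K$ components.

*Step 3: the last direction of the cluster.* The functions $\psi_l(\omega)=i^lh_l(\omega_1)$ are orthonormal, and the Hermite generating function gives

$$
e^{iy\omega_1}=\sum_{l\ge0}a_l(y)\psi_l(\omega),\qquad a_l(y)=\frac{e^{-y^2/2}y^l}{\sqrt{l!}} .
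$$

Set $D=\sqrt\nu+t$, where $t\ge2$ is a constant chosen in Step 4, and write $a=a_\nu(D)$. By Stirling's formula,

$$
a^2\sim\frac{e^{-2t^2}}{\sqrt{2\pi\nu}}\qquad(\nu\to\infty). \tag{13}
$$

Elements of $V_k$ vanish at the origin, so we first correct $\psi_\nu$. If $\nu$ is odd, put $w=0$. If $\nu$ is even, put

$$
w=\frac2\nu\sum_{0\le l<\nu/2}\sqrt{\beta_{\nu/2}/\beta_l}\;\psi_{2l}.
$$

Since $\psi_{2l}(0)=\sqrt{\beta_l}$, in both cases we have $\psi_\nu-w\in V_k$ and $\|w\|^2\le2/\nu$. The vector

$$
v=(I-P_{V_{k-1}})(\psi_\nu-w)
$$

spans the orthogonal complement of $V_{k-1}$ in $V_k$.

Let $E=\operatorname{span}_{\mathbb R}\{\psi_0,\dots,\psi_{\nu-1},g\}$. This space contains $V_{k-1}$, $w$ and $v-\psi_\nu$. The part of $g$ orthogonal to $\psi_0,\dots,\psi_{\nu-1}$ has squared norm $\mathbb P(\operatorname{Poisson}(D^2)\ge\nu)$. Because $D^2-\nu\ge tD$, Chebyshev's inequality shows that this probability is at least $1-t^{-2}\ge3/4$. Hence $\|P_E\psi_\nu\|\le2a$. For large $\nu$, (13) then gives

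$$
\|v-\psi_\nu\|\le\|w\|+\|P_E\psi_\nu\|\le3a. \tag{14}
$$

Every element of $E$ is a limit in both norms of transforms of measures with $\nu+1$ atoms on the first axis. By Theorem 2, $\|v-\psi_\nu\|_*\le3a\sqrt{\Lambda_\nu}$. Proposition 1 gives $\Lambda_\nu\le C\|h_\nu\|_*^2$, and $a\to0$. Consequently, for large $\nu$,

$$
\|v\|_*\ge\tfrac12\|h_\nu\|_*,\qquad\|v\|\le2. \tag{15}
$$

*Step 4: noise in that direction.* If $X\sim\mathcal N(ye_1,\tau^2\mathsf{Id})$, the bounded variable $\langle Y,\psi_\nu\rangle$ has mean $a_\nu(y)$. By the Cramér–Rao inequality, its variance at $y=D$ is at least

$$
\tau^2a_\nu'(D)^2=\tau^2a^2(D-\nu/D)^2\ge\tau^2t^2a^2 .
$$

Its variance under $\mu_0$ is at least half of this. Using (14) and $\|Y\|=\sigma^{-d/2}$, we obtain

$$
\operatorname{sd}_{\mu_0}\langle Y,v\rangle\ge\Big(\frac{\tau t}{\sqrt2}-3\sigma^{-d/2}\Big)a\ge a,
$$

once $t$ is fixed large enough in terms of $d,\sigma,\tau$.

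Finally, $P_{V_k}-P_{V_{k-1}}$ is the orthogonal projection onto $v$. Minkowski's inequality and (15) give

$$
\sqrt{\mathcal V(V_k,\mu_0)}+\sqrt{\mathcal V(V_{k-1},\mu_0)}
\ge\frac{\|v\|_*}{\|v\|^2}\operatorname{sd}_{\mu_0}\langle Y,v\rangle
\ge\frac a8\,\|h_\nu\|_* .
$$

By (13) and Proposition 1, the square of the right side is at least $c\rho^\nu/\nu$. This proves (12). ∎

**Corollary 6 ($L^1$ error and distribution functions).** *In the setting of Theorem 5, let $F_\alpha$ be the distribution function of $f_\alpha$. For every dictionary in $\mathcal D_K^1$, and all $\mu$, $\lambda$ and $N$,*

$$
\mathbb E\|F_{\widehat\alpha}-F_{\alpha^\star}\|_\infty^2
\le\mathbb E\|f_{\widehat\alpha}-f_{\alpha^\star}\|_{L^1}^2
\le\frac{CK^{2d+1}\rho^K}{N}.
$$

*For $j\in\{1,2\}$, the examples in part 2 of Theorem 5 satisfy, for every deterministic sequence of penalties,*

$$
\liminf_{N\to\infty}N\,\mathbb E\|F_{\widehat\alpha}-F_\alpha\|_\infty^2\ge cK^{-5}\rho^{jK}.
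$$

*The same lower bound holds for the squared $L^1$ error.*

The empirical distribution function has mean squared uniform error $O(1/N)$, with a constant depending only on $d$. In these examples, fitting the correct model by MMD is therefore asymptotically worse than using the empirical distribution, by a factor exponential in $K$.

*Proof of Corollary 6.* For the upper bound, we use the linear recurrence satisfied by exponential sums, as in Turán's method. Write $f=f_{b_0}$, where

$$
f_b(x)=(b/\pi)^{d/2}\sum_{s=1}^Kc_se^{-b|x-m_s|^2},\qquad b_0=\frac1{2\tau^2}.
$$

Set $\eta=b_0/(2K)$ and $z_s=e^{-\eta|x-m_s|^2}$. The polynomial $\prod_s(1-z_sT)=\sum_l\gamma_lT^l$ vanishes at every $1/z_s$, so

$$
\sum_{l=0}^K\gamma_l\sum_sc_se^{-(b_0-l\eta)|x-m_s|^2}=0,\qquad\gamma_0=1 .
$$

If $x$ is at distance at least $R$ from every mean, it follows that

$$
|f(x)|\le2^{d/2}\sum_{l=1}^K\binom Kl e^{-l\eta R^2}|f_{b_0-l\eta}(x)| .
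$$

Each $f_{b_0-l\eta}$ is the convolution of $f$ with a Gaussian density, so its $L^1$ norm is at most $\|f\|_{L^1}$. Take $R=CK$ with $C$ large. Then these points $x$ carry at most half of $\|f\|_{L^1}$. The remaining set has volume at most $CK^{d+1}$, and the Cauchy–Schwarz inequality gives $\|f\|_{L^1}^2\le CK^{d+1}\|f\|_{L^2}^2$. Part 1 of Theorem 5 now yields the upper bound.

For the lower bound, note that in the examples

$$
f_{\widehat\alpha}-f_\alpha=\varphi\otimes\mathcal N(0,\tau^2\mathsf{Id}_{d-1}),
$$

where $\varphi$ is a combination of at most $K$ univariate Gaussians with variances at least $\tau^2$. Apply Theorem 4 to $\varphi$ with bandwidth $\tau/\sqrt K$. Since MMD is bounded by the $L^1$ norm, we obtain

$$
\|\varphi\|_{L^2}^2\le CK^{3/2}\|\varphi\|_{L^1}^2 .
$$

By the bound on zeros of Gaussian sums, and a perturbation if some variances coincide, $\varphi$ has at most $2K-2$ sign changes. Its integral over any interval is at most $2\|F_{\widehat\alpha}-F_\alpha\|_\infty$ in modulus. Hence $\|\varphi\|_{L^1}\le4K\|F_{\widehat\alpha}-F_\alpha\|_\infty$, and

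$$
\|f_{\widehat\alpha}-f_\alpha\|_{L^2}^2\le CK^4\|F_{\widehat\alpha}-F_\alpha\|_\infty^2\le CK^4\|f_{\widehat\alpha}-f_\alpha\|_{L^1}^2 .
$$

Part 2 of Theorem 5 completes the proof. ∎
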